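# A sharp information bound on the lean adjoint of diffusion and flow models

Claude

*Autonomous unpublished manuscript*

## Abstract

Adjoint Matching fine-tunes a diffusion or flow model by regressing on the solution of the lean adjoint ODE. Domingo-Enrich, Du and Albergo bounded this solution for strongly log-concave base distributions, and argued informally that similar behavior should persist when the base has several log-concave basins. We determine how far this is true. (i) For an arbitrary base $p$, the expected logarithm of the factor by which their bound is exceeded is $O(1+\log N+\mathrm{KL}(p\|q))$, for every mixture $q$ of $N$ strongly log-concave distributions. The constant does not depend on the dimension, the separation of the modes or the smoothness of $p$. (ii) Linear growth in the relative entropy is attained, already in the plane and with probability tending to one. (iii) In dimension $d$, there are Gaussian mixtures with bounded covariance and components of constant width for which the typical amplification is at least $\exp(d^{1/6-o(1)})$.

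## 1 Introduction

Reward fine-tuning turns a model that samples from $p$ into one that samples from a density proportional to $pe^r$. Adjoint Matching (Domingo-Enrich et al., 2025) does this by regression. Its target, the lean adjoint, is the reward gradient carried backward by the Jacobian of the base sampler. For a Gaussian base the target has a closed form, on which Adjoint Sampling is built (Havens et al., 2025). In general it involves a long product of noncommuting random matrices, and the size of this product decides whether the regression is usable.

Domingo-Enrich, Du and Albergo (2026) prove that a strongly log-concave base behaves at least as well as a Gaussian. Realistic bases are not log-concave, and for these the authors suggest that trajectories spend most of their time in locally log-concave basins. Making this precise requires control of the expansion between basins. It also requires control of small departures from log-concavity, which can recur at arbitrarily many scales.

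The same Jacobian is studied in measure transport. Mikulincer and Shenfeld (2024) bound it under convexity assumptions, and for Gaussian mixtures with a constant exponential in the squared diameter. Klartag and Lehec (2025) use it for log-concave measures. For the deterministic heat flow, Fathi et al. (2024) treat log-Lipschitz perturbations, and Chewi et al. (2026) prove stability of the map itself in relative entropy. On the dynamical side, Sarkar (2026) computes the expansion at the boundary between two modes, and Chandramoorthy and de Clercq (2025) study Lyapunov vectors of generative models. Logarithmic estimates are known to be natural for rough flows (Crippa and De Lellis, 2008). We know of no earlier bound on this Jacobian that depends on the base only through an information quantity.

Our contributions are as follows. *(i)* We prove such a bound (Thm. 3.2). It contains the strongly log-concave result as the case of zero information. *(ii)* We show that its linear growth is optimal, by constructing planar bases whose exact samplers are chaotic (Thm. 4.1). This cannot happen on the line (Prop. 3.3). *(iii)* We construct Gaussian mixtures whose expansion rate grows polynomially with the dimension (Thm. 4.2). They also show that the term $\log N$ is nearly optimal.

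## 2 Background

### 2.1 The memoryless process and the lean adjoint

Let $Y\sim p$ on $\mathbb R^d$ have finite second moment, and let $\gamma=\mathcal N(0,I)$. Consider the interpolant $\alpha_tY+\beta_t\varepsilon$, with $\varepsilon\sim\gamma$ independent, $\alpha_1=1$ and $\beta_1=0$. Denote its score by $\mathfrak s_t$. We assume that $s(t)=\alpha_t^2/\beta_t^2$ increases from $0$ to $\infty$, as it does for the Föllmer, DDPM and Rectified Flow schedules.

With $\kappa_t=\dot\alpha_t/\alpha_t$ and $\eta_t=\beta_t(\kappa_t\beta_t-\dot\beta_t)$, the memoryless process is
$$dX_t=b(X_t,t)\,dt+\sqrt{2\eta_t}\,dB_t,\qquad b(x,t)=\kappa_tx+2\eta_t\mathfrak s_t(x).$$
The lean adjoint solves
$$\tfrac{d}{dt}\tilde a(t)=-\nabla b(X_t,t)^\top\tilde a(t),\qquad \tilde a(1)=-\nabla r(X_1).$$
A control $u$ adds $\sqrt{2\eta_t}\,u$ to the drift, at cost $\mathcal E=\frac12\mathbb E^u\int_0^1|u|^2dt$. The lean adjoint remains the same functional of the path. Unmarked expectations refer to $u=0$.

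We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $c,C$ for positive universal constants. We call $q$ *strongly log-concave* if $e^{|y|^2/2}q(dy)$ is log-concave. Any other convexity constant reduces to this one by a change of units.

### 2.2 Signal-to-noise coordinates

**Stochastic localization.** In law, $X_t=\alpha_tx_{1/s(t)}$, where $x_\rho=Y+W_\rho$ and $W$ is an independent Brownian motion. The process $\theta_s=sx_{1/s}$ is the stochastic localization of $p$ (Eldan, 2013; Montanari, 2023). Let $\mathcal F_s$ be its filtration, and put
$$A_s=\mathrm{Cov}(Y\mid\mathcal F_s),\qquad K_s=(1+s)A_s-I,\qquad \tau=\log(1+s).$$
For $0<s\le s'$, define
$$\partial_{s'}J_{s,s'}=\frac{K_{s'}}{1+s'}J_{s,s'},\qquad J_{s,s}=I,\qquad J_s=\lim_{s'\to\infty}J_{s,s'} .$$
Whenever we write $J_s$, we assume that the limit exists in probability, which is needed for $\tilde a$ to be defined. It exists almost surely if $p$ has a density that is positive and $C^2$ on an open set of full $p$-measure.

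**The excess factor.** Let $c_t=\alpha_t/(\alpha_t^2+\beta_t^2)$. Tweedie's formula reads $\nabla\mathfrak s_t=-\beta_t^{-2}I+\alpha_t^2\beta_t^{-4}A_s$. Together with $\dot s=2\eta_t\alpha_t^2/\beta_t^4$, it gives $\nabla b=-(\dot c_t/c_t)I+\dot sK_s/(1+s)$. Hence
$$\tilde a(t)=-c_t\,J_{s(t)}^\top\nabla r(X_1),\qquad \int_0^1\eta_tc_t^2\,dt=\frac12\int_0^\infty\frac{ds}{(1+s)^2}=\frac12. \tag{1}$$
In this notation, Prop. 3.1 of Domingo-Enrich, Du and Albergo (2026) says that $\|J_s\|\le1$ for strongly log-concave $p$. Thus $\|J_s\|$ measures the excess over their bound, for all of these schedules at once.

**Noise variance.** Let $p_\rho=p*\mathcal N(0,\rho I)$ and $H_\rho=\nabla^2\log p_\rho(x_\rho)$, so that $H_{1/s}=s^2A_s-sI$. Let $F_{\rho\to\rho'}$ be the propagator of $-d\xi/d\rho=H_\rho\xi$. Then
$$J_s=(1+1/s)\,F_{1/s\to0}. \tag{2}$$

## 3 Upper bounds on the lean adjoint

### 3.1 Mixtures of log-concave basins

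For exact mixtures, the expansion can be charged to the information gained about the component.

**Proposition 3.1 (Exact mixtures).** *Let $p$ be a mixture of strongly log-concave distributions with label $Z$, and let $\mathcal A=\sup_{s\le s'}\log\|J_{s,s'}\|$.*

*(i) We have $\mathbb E\mathcal A\le2I(Z;Y)$. With $N$ components this is at most $2\log N$.*

*(ii) With $N$ components, every control of cost $\mathcal E$ satisfies $\mathbb E^u\mathcal A\le4\log N+8\mathcal E\log^2(eN)$.*

The proof is in App. B.1. By (1), the quantity that controls the variance term of Adjoint Matching satisfies, along each path,
$$\int_0^1\eta_t|\tilde a(t)|^2dt\le\tfrac12e^{2\mathcal A}|\nabla r(X_1)|^2.$$
In geometric mean, $N$ basins therefore cost a factor of at most $N^4$, wherever they are placed.

The geometric mean cannot be replaced by the ordinary mean. The Poincaré inequality on Wiener space gives $\mathrm{Var}_p(r)\le2\mathbb E\int\eta_t|\tilde a|^2dt$, as in Mikulincer and Shenfeld (2024). A mean-square bound would thus imply a Poincaré inequality for $p$, and two distant Gaussians have an arbitrarily large Poincaré constant.

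### 3.2 Arbitrary base distributions

Define the *basin complexity* of $p$ by
$$\mathfrak c(p)=\inf\big\{I(Z;Y)+\mathbb E\,\mathrm{KL}(p_Z\|q_Z)\big\}.$$
The infimum runs over labels $Z$ jointly distributed with $Y$, and over families $(q_z)$ of strongly log-concave distributions. Here $p_z$ is the law of $Y$ given $Z=z$.

For every mixture $q$ of $N$ strongly log-concave distributions,
$$\mathfrak c(p)\le\log N+\mathrm{KL}(p\|q). \tag{3}$$
To see this, draw $Z$ given $Y$ from the posterior of the mixture $q$, and apply the chain rule for relative entropy.

**Theorem 3.2 (Information bound).** *There is a universal constant $C$ such that, for every dimension, every base $p$ and every $s>0$,*
$$\mathbb E\log\Big(1+\operatorname{tr}\big[(J_sJ_s^\top-I)_+^3\big]\Big)\le C\,\mathfrak c(p).$$
*Here $(\cdot)_+$ is the positive part of a symmetric matrix. In particular,*
$$\mathbb E\log^+\|J_s\|\le C\big(\mathfrak c(p)+\mathfrak c(p)^{1/3}\big).$$

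The proof is in App. B.2. Relative entropy controls the non-log-concave part of $K$ only in $L^2(d\tau)$, and $\tau$ ranges over a half-line. Grönwall's inequality needs $L^1$ control, so it gives no bound. We use instead that this part of $K$ is mean reverting. A corrector cancels its first-order effect, in the spirit of the perturbed test functions of Papanicolaou et al. (1977). The remaining cross terms are absorbed by the contraction of the log-concave part.

### 3.3 Bounds in terms of the dimension

The following two elementary bounds, proved in App. B.3, serve as benchmarks for the next section.

**Proposition 3.3 (Smoothed and totally positive bases).**

*(i) If $p=p'*\mathcal N(0,\rho I)$ with $\rho\le1$, then $\mathbb E\log^+\|J_s\|\le\log2+\sqrt d\,(1+\log(2/\rho))$ for all $s\ge1$.*

*(ii) Suppose that $p$ has a density with $p(x\vee y)p(x\wedge y)\ge p(x)p(y)$, as every density on the line does. Then $\mathbb E\|J_s\|\le d\,(1+\|\mathrm{Cov}(p)\|)$ for all $s>0$.*

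## 4 Lower bounds and chaotic samplers

We state the lower bounds for $J_1$, the excess factor at unit signal-to-noise ratio. All the examples use exact scores and have bounded covariance.

**Theorem 4.1 (Sharpness in the plane).** *There is $c>0$ with the following property. For every large $\mathsf H$ there is a piecewise smooth density $p$ on $\mathbb R^2$, with $\mathrm{Cov}(p)\preceq2I$ and $e^{-\mathsf H}\le p/\gamma\le e^{\mathsf H}$, such that*
$$\mathbb P\big(\|J_1\|\ge e^{c\mathsf H}\big)\to1\qquad\text{as }\mathsf H\to\infty .$$

Here $\mathfrak c(p)\le\mathrm{KL}(p\|\gamma)\le\mathsf H$, so the linear growth in Thm. 3.2 is optimal. By Prop. 3.3(ii), two is the smallest dimension in which this occurs. For comparison, isotropic Brownian flows of gradient fields have a positive Lyapunov exponent only above dimension four (Le Jan, 1985). The density in App. C.1 is a Riesz product in which each scale is oriented according to the phases of the coarser ones.

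**Theorem 4.2 (Fast chaos in high dimension).** *There are universal $h_0,c_0,C_0>0$ with the following property. Let $0<h\le h_0$, let $\lambda\ge C_0\log(1/h)$ be an integer, and put $d=\lambda\lceil\lambda/h^3\rceil^2$. For every positive even $n\le e^{c_0\lambda}$ there is a mixture $p$ of at most $e^{nhd}$ Gaussians on $\mathbb R^d$, each with covariance $(1-h)^nI$, such that $\mathrm{Cov}(p)\preceq2I$ and*
$$\mathbb P\big(\|J_1\|\ge2^{n/2}\big)\ge1-e^{-c_0\lambda}.$$

The construction, in App. C.2, is a superposition code in the sense of Cover (1972). The sampler decodes one layer after another, and every two layers double the length of a tangent vector.

**Corollary 4.3.** *Each of the following holds, with probability tending to one, for suitable bases with $\mathrm{Cov}(p)\preceq2I$.*

*(i) For $d\to\infty$ and $e^{-d}\le\rho\le1/e$, the base has the form $p'*\mathcal N(0,\rho I)$ on $\mathbb R^d$, and $\|J_1\|\ge\rho^{-d^{1/6}/(7\log d)}$.*

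*(ii) For $N\to\infty$, the base is a mixture of at most $N$ strongly log-concave Gaussians, and $\log\|J_1\|\ge c\log N/(\log\log N)^3$.*

*Proof.* For (i), take $\lambda=\lceil\log^2d\rceil$, $h=2d^{-1/6}\log d$, and the largest even $n$ with $(1-h)^n\ge\rho$. Then $0.9\,h^{-1}\log(1/\rho)\le n\le d^2$. The construction uses at most $d$ coordinates, and we fill the rest with independent standard Gaussians. For (ii), take $h=h_0$ and $\lambda=\lceil c_0^{-1}\log n\rceil$. The logarithm of the number of components is then $O(n\log^3n)$. ∎

**Remark 4.1 (Rewards and controls).** A large $J_1$ produces large targets for generic rewards. Replace any reward $r$ by $r+\epsilon\langle v,\cdot\rangle$, with $v\sim\gamma$ independent. Since $K\succeq-I$, the singular values of $J_{s,1}$ are at least $1/2$. Projecting on the top left singular vector of $J_1$ shows that, with probability at least $1-\delta$,
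$$|\tilde a(t)|\ge\tfrac12c_t\,\epsilon\delta\,\|J_1\|\qquad\text{whenever }s(t)\le1 .$$
Moreover, every event $E$ satisfies $\mathbb P^u(E)\le(\mathcal E+\log2)/\log(1/\mathbb P(E))$, by data processing. The lower bounds therefore persist under all controls of bounded cost. Since the large targets are typical, discarding outliers does not remove them.

| Base distribution | Upper bound on $\mathbb E\log^+\Vert J_1\Vert$ | Attained with high probability |
|---|---|---|
| Strongly log-concave (previously known) | $0$ | $0$ |
| Within relative entropy $\mathsf H\ge1$ of such a law | $C\mathsf H$ | $c\mathsf H$ |
| Mixture of $N$ such laws | $2\log N$ | $c\log N/(\log\log N)^3$ |
| Smoothed at variance $\rho\in[e^{-d},1/e]$ | $C\sqrt d\,\log(1/\rho)$ | $c\,d^{1/6}\log(1/\rho)/\log d$ |

*Table 1: Logarithmic size of the excess factor. Thm. 3.2 and (3) also cover combinations of the second and third rows.*

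## 5 Conclusion

The typical size of the lean adjoint is controlled by the information needed to describe the base through log-concave basins. This gives a rigorous form of the basin heuristic with no dependence on dimension or barrier height. When that information is large, the exact sampler can be chaotic, so the heuristic cannot hold unconditionally.

**Limitations and future work.** We have not determined the optimal exponent of the dimension, which lies between $1/6$ and $1/2$. The results concern exact scores and continuous time. They bound logarithmic moments of the regression target and do not by themselves give convergence rates for training. The lower bounds use constructed distributions, and we make no claim that image models behave like them.

## A Useful theoretical results

For a probability measure $\mu$, let $\mu_{s,\theta}(dy)\propto e^{\langle\theta,y\rangle-s|y|^2/2}\mu(dy)$. Write $m_\mu$, $A_\mu$ and $T_\mu$ for the mean, covariance and third central moment tensor of $\mu_{s,\theta_s}$. Along any Itô process $\theta$ with unit diffusion, Itô's formula gives the standard filtering equations
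$$\begin{gathered}
d\!\int f\,d\mu_{s,\theta_s}=\big\langle\mathrm{Cov}_{\mu_{s,\theta_s}}(f,y),\,d\theta-m_\mu ds\big\rangle,\\
dm_\mu=A_\mu(d\theta-m_\mu ds),\qquad dA_\mu=T_\mu[d\theta-m_\mu ds]-A_\mu^2\,ds.
\end{gathered}\tag{4}$$

If $\theta$ is the localization of $\mu$, then $\mu_{s,\theta_s}$ is the conditional law of $Y$, and $dB=d\theta-m_\mu ds$ defines a Brownian motion. In that case $A_\mu\preceq\mathbb E[W_{1/s}W_{1/s}^\top\mid\mathcal F_s]$. Hence $\mathbb EA_\mu\preceq I/s$, and $A_\mu$ has all moments, locally uniformly in $s>0$.

A strongly log-concave law satisfies the Poincaré inequality with constant one, by the Brascamp–Lieb inequality. After rescaling, this gives $A_q\preceq I/(1+s)$ for strongly log-concave $q$.

**Lemma A.1 (Entropy budgets).** *Let $\theta$ be the localization of $\mu$, and let $w=m_\mu-m_q$. Then*
$$\int_0^\infty\mathbb E|w|^2ds\le2\,\mathrm{KL}(\mu\|q).$$
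*If $q$ is strongly log-concave, then also*
$$\int_0^\infty(1+s)\,\mathbb E\|A_\mu-A_q\|_F^2\,ds\le2\,\mathrm{KL}(\mu\|q).$$

For $q=\gamma$, the second bound is the entropy formula used by Eldan and Mikulincer (2020).

*Proof.* The relative entropy between the two localizations on $[0,s']$ equals $\frac12\int_0^{s'}\mathbb E|w|^2ds$ (Föllmer, 1985). Data processing gives the first claim.

For the second, assume $\mathrm{KL}(\mu\|q)<\infty$. By (4), $dw=(A_\mu-A_q)dB-A_qw\,ds$. So $y(s)=\mathbb E|w|^2$ satisfies
$$\mathbb E\|A_\mu-A_q\|_F^2\le y'+\frac{2y}{1+s}.$$
Multiply by $1+s$ and integrate by parts over $[s_0,s']$. The result is at most $(1+s')y(s')+\int_0^\infty y$. Since $y$ is integrable, $\liminf_{s'\to\infty}(1+s')y(s')=0$. Finally let $s_0\downarrow0$. ∎

**Lemma A.2 (Third moments).** *Let $X$ be centered and strongly log-concave. Put $R=\mathrm{Cov}(X)-I$ and $\mathcal T[v]=\mathbb E[XX^\top\langle v,X\rangle]$. Then $\|\mathcal T[v]\|_F\le2|v|$. If $Q\succeq0$ and $\|Q\|_F\le1$, then*
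$$\langle Q,\mathcal T[v]\rangle^2\le12\,\langle Q,-R\rangle\,|v|^2.$$

*Proof.* Take $|v|=1$. For symmetric $Q$, the Poincaré inequality gives $\mathrm{Var}\langle X,QX\rangle\le4\|Q\|_F^2$. The first claim follows by Cauchy–Schwarz.

For the second, let $\Sigma_x$ be the covariance after tilting by $e^{x\langle v,\cdot\rangle}$, and put $\varphi(x)=\langle Q,I-\Sigma_x\rangle$. Tilting preserves strong log-concavity, so $\varphi\ge0$. If $X_x$ is the centered tilted vector, then
$$\varphi''(x)=2\langle\Sigma_xv,Q\Sigma_xv\rangle-\mathrm{Cov}\big(\langle X_x,QX_x\rangle,\langle v,X_x\rangle^2\big)\le2+4.$$
Thus $0\le\varphi(0)+\varphi'(0)x+3x^2$ for all $x$, which gives $\varphi'(0)^2\le12\varphi(0)$. Since $\varphi'(0)=-\langle Q,\mathcal T[v]\rangle$, this is the claim. ∎

**Lemma A.3 (A matrix potential).** *For $P\succeq0$, put*
$$f(x)=x(x-1)_+^2,\qquad G=1+\operatorname{tr}\big[(P-I)_+^3\big],\qquad\Phi=\tfrac1{12}\log G,\qquad Q=\frac{f(P)}{2G}.$$
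*Then $Q\succeq0$ and $\|Q\|_F\le1$. If $\dot P=XP+PX$ with $X$ symmetric, then $\dot\Phi=\langle Q,X\rangle$ and $\dot Q=\mathcal L(X)$. Here $\mathcal L$ is a linear map, depending on $P$, that satisfies*
$$\|\mathcal L(X)\|_F\le12\sqrt{\langle Q,X^2\rangle}+12|\langle Q,X\rangle|\le24\|X\|_F .$$

*Proof.* Let $S=(P-I)_+$. Then $f(P)=S^3+S^2$, so $\|f(P)\|_F\le\operatorname{tr}S^3+(\operatorname{tr}S^3)^{2/3}\le2G$. Next, $\dot G=6\langle f(P),X\rangle$. This gives the formula for $\dot\Phi$, and
$$\dot Q=\frac{\frac{d}{d\tau}f(P)}{2G}-12\langle Q,X\rangle Q.$$

Work in an eigenbasis of $P$, with eigenvalues $x_i$. By the Daleckii–Krein formula, the $(i,j)$ entry of the derivative of $f(P)$ is $f[x_i,x_j](x_i+x_j)X_{ij}$, where $f[\cdot,\cdot]$ is the divided difference. The function $f$ is convex and nondecreasing, and $f'(x)\le3x(x-1)_+$. So for $x_i\ge x_j$,
$$\big(f[x_i,x_j](x_i+x_j)\big)^2\le\big(2x_if'(x_i)\big)^2\le36x_i^3f(x_i)\le144\,Gf(x_i).$$
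Summing over $i,j$, the squared Frobenius norm of the derivative is at most $288\,G\langle f(P),X^2\rangle=576\,G^2\langle Q,X^2\rangle$. The bounds on $\mathcal L$ follow. ∎

## B Proofs of the upper bounds

Fix a label $Z$ and strongly log-concave references $(q_z)$. Define
$$\begin{aligned}
R&=(1+s)A_{q_Z}-I, &\qquad\Delta&=(1+s)(A_{p_Z}-A_{q_Z}),\\
v&=\sqrt{1+s}\,(m_{p_Z}-m_{q_Z}), & V&=(1+s)\,\mathrm{Cov}(m_{p_Z}\mid\mathcal F_s).
\end{aligned}$$
A bar denotes conditional expectation given $\mathcal F_s$. The law of total covariance gives
$$K=\bar R+\bar\Delta+V,\qquad-I\preceq R\preceq0,\qquad V\succeq0. \tag{5}$$
Given $Z=z$, the process $\theta$ is the localization of $p_z$. Apply Lem. A.1 to the pairs $(p_z,p)$ and $(p_z,q_z)$, and average over $z$. This yields
$$\int_0^\infty\mathbb E\operatorname{tr}V\,d\tau\le2I(Z;Y),\qquad\int_0^\infty\mathbb E\big(\|\Delta\|_F^2+|v|^2\big)d\tau\le4\,\mathbb E\,\mathrm{KL}(p_Z\|q_Z). \tag{6}$$

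### B.1 Proof of Prop. 3.1: exact mixtures

Take $q_z=p_z$. Then $K\preceq V$ at every $(s,\theta)$, so $\mathcal A\le\int\operatorname{tr}V\,d\tau$ along every path. Part (i) follows from (6).

For (ii), let $\pi_z$ be the posterior weights, viewed as functions of $(s,\theta)$. Put $e_z=m_{p_z}-m_p$, so that $\operatorname{tr}V\,d\tau=\sum_z\pi_z|e_z|^2ds$. Under the control, $d\theta-m_p\,ds=dB+\tilde u\,ds$, where $\mathbb E^u\int|\tilde u|^2ds=2\mathcal E$. Since $d\pi_z=\pi_z\langle e_z,d\theta-m_p\,ds\rangle$,
$$d\sum_z\pi_z\log\pi_z=\Big\langle\sum_z\pi_z(\log\pi_z)\,e_z,\;dB+\tilde u\,ds\Big\rangle+\frac12\sum_z\pi_z|e_z|^2ds.$$
Concavity of $\log^2(ex)$ on $[1,\infty)$ gives $\sum_z\pi_z\log^2\pi_z\le\log^2(eN)$.

Let $x$ be the expected value of $\int\operatorname{tr}V\,d\tau$ up to a localizing stopping time. By Cauchy–Schwarz,
$$\tfrac12x\le\log N+\log(eN)\sqrt{2\mathcal Ex}\le\log N+\tfrac14x+2\mathcal E\log^2(eN).$$
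Monotone convergence completes the proof. ∎

### B.2 Proof of Thm. 3.2: the information bound

We may assume that the right-hand sides of (6) are finite. Fix the initial time $s_0>0$. Apply Lem. A.3 to $P=J_{s_0,s}J_{s_0,s}^\top$, which satisfies $dP/d\tau=KP+PK$. The matrix $Q$ is $\mathcal F_s$-measurable. We carry out the stochastic calculus in the larger filtration $\sigma(Z)\vee\mathcal F_s$.

**Step 1: the drift of $\Delta$.** Let $\mathcal T=(1+s)^{3/2}T_{q_Z}$. Lem. A.2 applies to $\mathcal T$ and $R$, because the posterior of $q_Z$ is strongly log-concave after scaling by $\sqrt{1+s}$. By (4), $d\Delta=dM+D\,d\tau$, where $M$ is a local martingale and
$$\begin{aligned}
D&=\Delta-(I+R+\Delta)^2+(I+R)^2-\mathcal T[v]\\
&=-\Delta-R\Delta-\Delta R-\Delta^2-\mathcal T[v].
\end{aligned}$$
In particular,
$$\|D\|_F\le3\|\Delta\|_F+\|\Delta\|_F^2+2|v|. \tag{7}$$
On compact subintervals of $(0,\infty)$, $M$ is a square-integrable martingale. Indeed, its integrand is $(1+s)(T_{p_Z}-T_{q_Z})$. The tensor $T_{q_Z}$ is bounded, and $T_{p_Z}$ is controlled by conditional third moments of $W_{1/s}$.

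**Step 2: the corrector.** Let $g(X)=\frac12\|X\|_F^2$ when $\|X\|_F\le1$, and $g(X)=\|X\|_F-\frac12$ otherwise. This function is convex and $C^1$, and $\nabla g$ is the projection onto the unit ball. In particular $\nabla g(Q)=Q$. With $\epsilon=1/48$, put
$$\Psi=\epsilon\big[g(Q)-g(Q-\Delta/\epsilon)\big],\qquad\Delta^\circ=\epsilon\big[Q-\nabla g(Q-\Delta/\epsilon)\big].$$
Then
$$|\Psi|\le\|\Delta\|_F,\qquad\|\Delta^\circ\|_F\le\min(\|\Delta\|_F,2\epsilon). \tag{8}$$
At the initial time $Q=0$, so $\Phi=0$ and $\Psi\le0$.

For any continuous semimartingale $X$ we have $dg(X)\ge\langle\nabla g(X),dX\rangle$, by summing the convexity inequality along partitions. Therefore
$$d\Psi\le\langle\Delta^\circ,dQ\rangle+\langle Q-\Delta^\circ/\epsilon,d\Delta\rangle.$$
The integrand against $dM$ is bounded, so its integral has mean zero. At any later time,
$$\mathbb E(\Phi+\Psi)\le\int\mathbb E\Big[\langle Q,K\rangle+\langle Q,D\rangle-\epsilon^{-1}\langle\Delta^\circ,D\rangle+\langle\Delta^\circ,\mathcal L(K)\rangle\Big]d\tau. \tag{9}$$

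**Step 3: the four terms.** At a fixed time, write
$$\mathsf a=\mathbb E\langle Q,-R\rangle=\mathbb E\langle Q,-\bar R\rangle\ge0,\qquad\mathsf e=\mathbb E\big(\|\Delta\|_F^2+|v|^2\big),\qquad\mathsf i=\mathbb E\operatorname{tr}V.$$
By (5), and since $Q\preceq I$ is $\mathcal F_s$-measurable,
$$\mathbb E\langle Q,K\rangle\le-\mathsf a+\mathbb E\langle Q,\Delta\rangle+\mathsf i .$$

Since $Q^2\preceq Q$ and $R^2\preceq-R$, we have $\|RQ\|_F^2\le\langle Q,-R\rangle$. Also $\langle Q,\Delta^2\rangle\ge0$. Lem. A.2 and Cauchy–Schwarz then give
$$\mathbb E\langle Q,D\rangle\le-\mathbb E\langle Q,\Delta\rangle+(2+\sqrt{12})\sqrt{\mathsf{ae}}.$$

By (7) and (8), $\epsilon^{-1}\mathbb E|\langle\Delta^\circ,D\rangle|\le C\mathsf e$.

For the last term, split $K$ as in (5). Lem. A.3, the bounds (8) and $\bar R^2\preceq-\bar R$ give
$$\mathbb E\langle\Delta^\circ,\mathcal L(\bar R)\rangle\le12\sqrt{\mathsf{ae}}+24\epsilon\,\mathsf a,\qquad\mathbb E\langle\Delta^\circ,\mathcal L(\bar\Delta)\rangle\le24\,\mathsf e,\qquad\mathbb E\langle\Delta^\circ,\mathcal L(V)\rangle\le48\epsilon\,\mathsf i .$$

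The first-order terms $\pm\mathbb E\langle Q,\Delta\rangle$ cancel. The integrand in (9) is therefore at most
$$-\tfrac12\mathsf a+18\sqrt{\mathsf{ae}}+C\mathsf e+2\mathsf i\le C'\mathsf e+2\mathsf i .$$

**Step 4: conclusion.** By (6), (8) and (9), at every time $s\ge s_0$,
$$\mathbb E\Phi\le4I(Z;Y)+C\,\mathbb E\,\mathrm{KL}(p_Z\|q_Z)+\mathbb E\|\Delta\|_F .$$
By (6), the last term tends to zero along some sequence $s\to\infty$. Apply Fatou's lemma along this sequence, and take the infimum over $Z$ and $(q_z)$. This proves the first claim.

For the second, let $y=(\|J_{s_0}\|^2-1)_+$ and $\ell=\log(1+y^3)$. Then $2\log^+\|J_{s_0}\|=\log(1+y)\le C(\ell+\ell^{1/3})$, and Jensen's inequality applies. ∎

### B.3 Proof of Prop. 3.3: smoothed and totally positive bases

(i) The matrix $F_{1/s\to0}$ for $p$ has the same law as $F_{\rho+1/s\to\rho}$ for $p'$. Its norm is at most $\exp\int\|A_{p'}\|\,ds$, where the integral runs over an interval of logarithmic length $\ell\le\log(2/\rho)$.

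By (4), $\frac d{ds}\mathbb E\operatorname{tr}A_{p'}=-\mathbb E\|A_{p'}\|_F^2$. Since $\mathbb E\operatorname{tr}A_{p'}\le d/s$, integration by parts gives $\int s\,\mathbb E\|A_{p'}\|_F^2ds\le d(1+\ell)$. Cauchy–Schwarz yields $\mathbb E\int\|A_{p'}\|\,ds\le\sqrt d\,(1+\ell)$. Now use (2).

(ii) The posteriors inherit the hypothesis, so the FKG inequality shows that all entries of $A$ are nonnegative. The same is then true of $G_{s'}=\frac{1+s'}{1+s}J_{s,s'}$, which solves $G'=AG$.

By (4), $AG$ is a local martingale, so its nonnegative entries are supermartingales. Thus $\mathbb EG_{s'}\le I+(s'-s)\mathbb EA_s$ entrywise, and Fatou's lemma gives $\mathbb EJ_s\le(1+s)\mathbb EA_s$ entrywise. Bound the norm by the sum of the entries, and use $\mathbb EA_s\preceq\mathrm{Cov}(p)$ and $s\,\mathbb EA_s\preceq I$. ∎

## C Proofs of the lower bounds

### C.1 Proof of Thm. 4.1: sharpness in the plane

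**One scale.** Let $\psi_v(\phi)=1+\frac12e^{-v/2}\cos\phi$ and $\psi=\psi_0$. Let $\phi$ have density $\psi/2\pi$ on the circle, and let $w$ be an independent scalar Brownian motion. Define
$$\sigma=\operatorname{sign}\cos\phi,\qquad\Lambda=\exp\int_0^\infty(\log\psi_v)''(\phi+w_v)\,dv .$$
The integrand is $O(e^{-v/2})$, so $c\le\Lambda\le C$.

Since $\partial_v\psi_v=\frac12\psi_v''$, direct differentiation gives
$$\big(\partial_v+\tfrac12\partial_\phi^2+(\log\psi_v)''\big)(1/\psi_v)=0.$$
The Feynman–Kac formula therefore gives $\mathbb E[\Lambda\mid\phi]=1/\psi(\phi)$. As $\mathbb P(\sigma=\pm1)=\frac12(1\pm1/\pi)$, we obtain
$$\bar\Lambda:=\mathbb E[\Lambda\mid\sigma]=\frac1{1+\sigma/\pi},\qquad\mathbb E\Lambda=1,\qquad\mathbb E\bar\Lambda^2=\frac1{1-\pi^{-2}}>1. \tag{10}$$

**Lemma C.1 (Adding a scale).** *Let $p$ be a positive density on $\mathbb R^2$, bounded by a multiple of $\gamma$ and smooth off a locally finite union of lines. Let $S(y)$ take finitely many values and be locally constant off these lines. Let $e(y)$ be a unit vector determined by $S(y)$. Put*
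$$p^\omega(y)\propto p(y)\,\psi(\omega\langle e(y),y\rangle),\qquad\sigma^\omega(y)=\operatorname{sign}\cos(\omega\langle e(y),y\rangle).$$
*As $\omega\to\infty$, the law of $(S(Y),\sigma^\omega(Y),J_1)$ for the base $p^\omega$ converges weakly to the law of*
$$\big(S(Y),\ \sigma,\ [I+(\Lambda-1)e(Y)e(Y)^\top]\,J_1\big),$$
*where $(Y,J_1)$ belongs to the base $p$ and $(\sigma,\Lambda)$ is independent of it.*

*Proof.* The normalizing constant tends to one and does not affect Hessians of logarithms, so we omit it. Fix $y$ off the lines and write $e=e(y)$. We claim that, uniformly for $x$ near $y$ and $\rho\in(0,1]$,
$$\nabla^j\big[p^\omega_\rho(x)-p_\rho(x)\psi_{\omega^2\rho}(\omega\langle e,x\rangle)\big]=O\big(\omega^{j-1}e^{-\omega^2\rho/8}\big)+o(1),\qquad j=0,1,2. \tag{11}$$

Take a smooth cutoff $\chi$ that equals one near $y$ and is supported in a ball avoiding the lines. The Fourier transform of $\chi p$ decays faster than any power, so frequencies $|k|>\omega/4$ contribute $o(1)$. For $|k|\le\omega/4$,
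$$\big|e^{-\rho|k\pm\omega e|^2/2}-e^{-\rho(|k|^2+\omega^2)/2}\big|\le\rho\omega|k|\,e^{-\rho\omega^2/4}\le C|k|\,\omega^{-1}e^{-\rho\omega^2/8}.$$
This proves (11) for the part $\chi p$.

Now consider $(1-\chi)p$. Its oscillating contribution to $p^\omega_\rho$ tends to zero with all derivatives, by the Riemann–Lebesgue lemma. The convergence is uniform because heat kernels and their derivatives, restricted away from their pole, form a relatively compact family in $L^1$. Its oscillating contribution to the second term of (11) is $O(\rho\,\omega^je^{-\omega^2\rho/2})$, because $((1-\chi)p)_\rho$ and its derivatives are $O(\rho)$ near $y$. This proves (11).

Fix a continuous path $x_\rho=y+W_\rho$. It stays near $y$ up to some $\rho_*>0$. For $\rho\in[\rho_*,1]$, $p^\omega_\rho\to p_\rho$ in $C^2$ uniformly on compact sets. Since $p_\rho(x_\rho)$ is bounded below, the two Hessians along the path satisfy
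$$H^\omega_\rho=H_\rho+\omega^2(\log\psi_{\omega^2\rho})''(\omega\langle e,x_\rho\rangle)\,ee^\top+o(1)\big(1+\omega^2e^{-\omega^2\rho/8}\big).$$
The first term is bounded in $\rho$, and the last tends to zero in $L^1(d\rho)$. The middle term is bounded in $L^1$ and concentrates at $\rho=0$. By Grönwall's inequality and (2),
$$J_1^\omega-[I+(\Lambda^\omega-1)ee^\top]J_1\to0.$$
Here $\Lambda^\omega$ is the functional $\Lambda$ evaluated at $\phi=\omega\langle e,y\rangle$ and $w_v=\omega\langle e,W_{v/\omega^2}\rangle$.

Finally let $Y\sim p$. This pair $(\phi\bmod2\pi,w)$ converges to a uniform phase and an independent Brownian motion, and is asymptotically independent of $(Y,W)$. For the phase this is the Riemann–Lebesgue lemma. For $w$ it holds because, on bounded time intervals, $w$ uses only a vanishing initial segment of $W$. Passing from $p$ to $p^\omega$ weights the phase by $\psi$, which gives the claim. ∎

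**A random matrix product.** A *layer in direction $e$* is a matrix $I+(\Lambda-1)ee^\top$, built from a fresh copy of $(\sigma,\Lambda)$. Let $\mathsf R(x)$ be the rotation by $\arctan x$. We choose directions in rounds, keeping a rotation $O$ as the current frame. A round has three steps.

1. Draw $x$ uniformly from $[-x_0,x_0]$ and apply one layer in direction $O\mathsf R(x)e_1$.
2. Using the value $\bar\Lambda$ of that layer, replace the frame by $O'=O\mathsf R(x)\mathsf R(\bar\Lambda x)^{-1}$.
3. Apply $\ell$ further layers in direction $O'e_1$. Call the product of their multipliers $\Pi$.

In frame coordinates, the round acts by
$$\mathrm{diag}(\Pi,1)\,\mathsf R(\bar\Lambda x)\,\mathrm{diag}(\Lambda,1)\,\mathsf R(-x).$$
Consider a vector proportional to $(z,1)$. The absolute value of its second coordinate is multiplied by
$$g=\frac{\big|1+(\Lambda\bar\Lambda-1)zx+\Lambda\bar\Lambda x^2\big|}{\sqrt{(1+x^2)(1+\bar\Lambda^2x^2)}},$$
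and its new slope satisfies $|z'|\le C\Pi(1+|z|)/g$.

At $z=0$, (10) gives
$$\mathbb E\log g=\tfrac12(\mathbb E\bar\Lambda^2-1)\,\mathbb Ex^2+O(x_0^4).$$
Fix $x_0$ so small that this is positive and that $\log g<1$ at $z=0$.

The numerator of $g$ is the absolute value of a quadratic in $x$ whose leading coefficient is bounded below. Hence $\mathbb P(g\le y)\le C\sqrt y$ and $\mathbb Eg^{-1/4}\le C$, uniformly in $z$. So $\tilde g=\min(\log g,1)$ has a uniformly bounded second moment. Its mean is continuous and positive at $z=0$. Consequently, for constants $c_1,C_1>0$ that do not depend on $\ell$,
$$\mathbb E[\tilde g\mid z]\ge c_1-C_1|z|^{1/8}. \tag{12}$$

The multiplier $\Lambda$ is nonconstant with mean one, so $\mathbb E\Lambda^\beta<1$ for $0<\beta<1$. Given $\epsilon\in(0,\frac12)$, we can therefore fix $\ell$ such that
$$\mathbb E\big[|z'|^\beta\mid z\big]\le\epsilon\,(1+|z|^\beta),\qquad\beta\in\{\tfrac18,\tfrac14\}.$$
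Start from $z_0=0$. The case $\beta=\frac14$ gives $\sup_k\mathbb E|z_k|^{1/4}\le1$. The case $\beta=\frac18$, together with the weak law for martingale differences bounded in $L^2$, gives
$$\frac1n\sum_{k<n}|z_k|^{1/8}\le2\epsilon+o_{\mathbb P}(1).$$
The same weak law and (12) give $\frac1n\sum_{k<n}\tilde g_k\ge c_1-2C_1\epsilon-o_{\mathbb P}(1)$.

Choose $\epsilon<c_1/(4C_1)$. After $n$ rounds, the product has norm greater than $e^{c_1n/2}$ with probability tending to one. By averaging, we may fix the $n$ values of $x$ without decreasing this probability. Each direction is then a deterministic function of the earlier signs.

**The density.** Let $k=n(\ell+1)$, and set
$$p(y)\propto\gamma(y)\prod_{j=1}^k\psi\big(\omega_j\langle e^{(j)}(y),y\rangle\big).$$
The direction $e^{(j)}(y)$ is computed by the rule above from the signs of the earlier cosines at $y$.

Send $\omega_k\to\infty$, then $\omega_{k-1}\to\infty$, and so on. The base $\gamma$ has $J_1=I$. So by Lem. C.1, the law of $J_1$ converges to that of the matrix product. By the Riemann–Lebesgue lemma, $\mathrm{Cov}(p)\to I$ along the same limits.

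Suitable finite frequencies therefore give $\mathrm{Cov}(p)\preceq2I$ and $\mathbb P(\|J_1\|>e^{c_1n/2})=1-o(1)$. Since $\frac12\le\psi\le\frac32$, we have $3^{-k}\le p/\gamma\le3^k$. Take $n=\lfloor\mathsf H/((\ell+1)\log3)\rfloor$. ∎

### C.2 Proof of Thm. 4.2: fast chaos in high dimension

Put
$$m=\lceil\lambda/h^3\rceil,\qquad L=\lambda m,\qquad a=\frac h{2-h},\qquad b=\frac h{2-2h},\qquad\rho_k=(1-h)^k .$$
We split $\mathbb R^d$ into $L$ blocks of dimension $m$, and take $h_0$ small.

Call a quantity *negligible* if it is at most $C(nd)^Ce^{-c\lambda}$, with constants independent of $c_0$ and $C_0$. We choose $c_0$ small and $C_0$ large at the end. Since $d\le4\lambda^3/h^6$, each of the finitely many negligible bounds below is then at most $e^{-c_0\lambda}$.

**Lemma C.2 (A codebook with a sharp threshold).** *There is a list of at most $e^{mh}$ vectors in $\mathbb R^m$, of squared norm at most $4m$, with the following properties. If $Z$ is uniform on the list and $g$ is an independent standard Gaussian, then $\mathrm{Cov}(Z)\preceq2I$ and:*

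*(a) $Z$ can be recovered from $\sqrt bZ+g$ with negligible error probability.*

*(b) The law of $\sqrt aZ+g$ is at negligible total variation distance from $\mathcal N(0,(1+a)I)$.*

*(c) Outside an event of negligible probability, the conditional law of $Z$ given $\sqrt aZ+g$ has mean absolute deviation at least $1/4$ in every unit direction.*

*Proof.* Let $\mathsf r=\frac m4\log((1+a)(1+b))$ and $\mathsf g=\frac m4\log\frac{1+b}{1+a}$, so that $\mathsf r\asymp mh$ and $\mathsf g\asymp mh^2$. Draw $M=\lceil e^{\mathsf r}\rceil\le e^{mh}$ independent standard Gaussian codewords $z_i$. The norm bound fails with probability at most $Me^{-cm}$. The covariance bound fails with probability at most $2m^2/M$, by Chebyshev's inequality.

Let $\varphi_s(y|z)$ and $\varphi_s(y)$ be the densities of $\mathcal N(\sqrt sz,I)$ and $\mathcal N(0,(1+s)I)$. Put $\iota_s=\log(\varphi_s(y|z)/\varphi_s(y))$. With Gaussian input, $\iota_s$ has the law of
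$$\frac m2\log(1+s)+\sqrt{\frac s{1+s}}\sum_{j\le m}g_jg_j',$$
where the $g_j,g'_j$ are independent standard normals. The means of $\iota_a$ and $\iota_b$ are $\mathsf r-\mathsf g$ and $\mathsf r+\mathsf g$. By Bernstein's inequality, deviations of size $\mathsf g/4$ have probability at most $2e^{-cmh^3}$, which is negligible.

Shannon's (1957) random coding bound states that the expected error in (a) is at most $\mathbb P(\iota_b\le\log M+\mathsf g/2)+e^{-\mathsf g/2}$. This is negligible.

For (b) and (c) we use the soft-covering argument (see Cuff, 2013), made uniform over half-spaces. Let
$$D(y)=\sup_{\mathcal H}\Big|\frac1M\sum_i1_{\mathcal H}(z_i)\varphi_a(y|z_i)-\int_{\mathcal H}\varphi_a(y|z)\,\gamma(dz)\Big|,$$
where $\mathcal H$ ranges over half-spaces and $\mathbb R^m$. Split $\varphi_a(y|z)$ according to whether $\iota_a>\mathsf r-\mathsf g/2$.

The upper part contributes at most $2\mathbb P(\iota_a>\mathsf r-\mathsf g/2)$ to $\mathbb E\int D$. The lower part, as a function $f$ of $z$, satisfies $\|f\|_{L^2(\gamma)}^2\le e^{\mathsf r-\mathsf g/2}\varphi_a(y)^2$. For sets of VC dimension $O(m)$, the expected uniform deviation of the empirical means of $1_{\mathcal H}f$ is at most $C\sqrt{m/M}\,\|f\|_{L^2}$ (van der Vaart and Wellner, 1996, Thms. 2.6.7 and 2.14.1). So the lower part contributes at most $C\sqrt m\,e^{-\mathsf g/4}$.

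By Markov's inequality, some codebook satisfies the norm and covariance bounds, satisfies (a), and has $\int D$ negligible. Taking $\mathcal H=\mathbb R^m$ gives (b).

The largest discrepancy on half-spaces between the posterior of $Z$ and the Gaussian posterior has mean at most $2\int D$. It is therefore below $1/20$ outside a negligible event. The Gaussian posterior has covariance $I/(1+a)$, so in every direction it gives mass at least $0.3$ to each of two opposite half-spaces at distance one from each other. The posterior of $Z$ gives each of them mass at least $1/4$, which proves (c). ∎

For a set $S$ of blocks, let $P_S$ be the coordinate projection. Call $\zeta\ne0$ *concentrated* if $|\zeta-P_S\zeta|\le|\zeta|/10$ for some $S$ with $|S|\le\nu L$. Otherwise call it *spread*. Here $\nu$ is a small universal constant. The next lemma is a block version of the uncertainty principle of Lyubarskii and Vershynin (2010).

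**Lemma C.3 (An incoherent rotation).** *There is an orthogonal $U$ with $\|P_SUP_{S'}\|\le1/10$ whenever $|S|,|S'|\le\nu L$. Moreover, the blocks of every spread vector satisfy $\sum_j|\zeta_j|\ge\sqrt{\nu L}\,|\zeta|/10$.*

*Proof.* For Haar $U$ and fixed unit vectors $x,y$, we have $\mathbb P(|\langle x,Uy\rangle|>1/20)\le2e^{-cd}$. Take a union bound over at most $4^L$ pairs $(S,S')$, and over $\frac14$-nets of size at most $9^{\nu d}$ on each side. The total is below one when $\nu$ is small and $m$ is large.

For the second claim, let $\ell_1=\sum_j|\zeta_j|$ and $S=\{j:|\zeta_j|>\ell_1/(\nu L)\}$. Then $|S|\le\nu L$, so
$$|\zeta|^2/100\le|\zeta-P_S\zeta|^2\le\ell_1^2/(\nu L).\qquad∎$$

**Lemma C.4 (Decoding forces expansion).** *Let $Z\in\mathbb R^d$ have independent blocks, each uniform on the codebook. Let $\Sigma_s$ be its conditional covariance under localization, in a filtration that may also contain independent initial information. Let $\zeta_s$ and the matrices $E_s$ be continuous and adapted on $[a,b]$, with $|\zeta_a|=1$ and $\zeta'=(\Sigma+E)\zeta$. Then the following event has negligible probability:*
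$$\zeta_a\text{ is spread},\qquad\int_a^b\|E_s\|\,ds<\frac1d,\qquad\sup_{[a,b]}|\zeta_s|<4 .$$

*Proof.* Write $\mathbb E_s$ and $\mathrm{Cov}_s$ for conditional moments. The blocks remain independent under the posterior. At time $a$, fix the functions $f_j(z)=\operatorname{sign}\langle\zeta_{a,j},z-\mathbb E_aZ_j\rangle$. Define
$$\mathbf c_s=\mathrm{Cov}_s\Big(\sum_jf_j(Z_j),\,Z\Big),\qquad\mathcal V_s=\langle\mathbf c_s,\zeta_s\rangle.$$
Blockwise Cauchy–Schwarz gives $|\mathbf c_s|^2\le\operatorname{tr}\Sigma_s\le4d$.

By (4), $d\mathbf c=T\,dB-\Sigma\mathbf c\,ds$. The matrix $T$ is block diagonal, with blocks
$$\mathbb E_s\big[(f_j-\mathbb E_sf_j)(Z_j-\mathbb E_sZ_j)^{\otimes2}\big].$$
The terms containing $\Sigma$ cancel in the product rule, leaving
$$d\mathcal V=\langle T\zeta,dB\rangle+\langle\mathbf c,E\zeta\rangle\,ds .$$
Since $-2\Sigma\preceq T\preceq2\Sigma$ and $\|\Sigma\|\le4m$, we have $|T\zeta|^2\le16m\langle\zeta,\Sigma\zeta\rangle$.

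Stop when $|\zeta|=4$ or $\int\|E\|=1/d$. Up to that time,
$$\int\langle\zeta,\Sigma\zeta\rangle\,ds=\tfrac12(|\zeta|^2-1)-\int\langle\zeta,E\zeta\rangle\,ds\le9 .$$
So the stopped martingale part of $\mathcal V$ has quadratic variation at most $144m$. The total drift is at most $8/\sqrt d\le1$.

Now work on the event in the statement, and discard negligible events. Lem. C.2(c) and Lem. C.3 give
$$\mathcal V_a=\sum_j\mathbb E_a\big|\langle\zeta_{a,j},Z_j-\mathbb E_aZ_j\rangle\big|\ge\frac{\sqrt{\nu L}}{40}.$$
By Lem. C.2(a), $\mathbb E\operatorname{tr}\Sigma_b$ is negligible, so $|\mathcal V_b|\le4\sqrt{\operatorname{tr}\Sigma_b}\le1$. The martingale must therefore move by at least $c\sqrt L$. By the exponential martingale inequality, this has probability at most $e^{-cL/m}=e^{-c\lambda}$. ∎

**The base.** Let $Z^0,\dots,Z^{n-1}$ be independent copies of the vector in Lem. C.4, and let $g\sim\gamma$ be independent of them. Put
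$$Y_k=\sum_{l=k}^{n-1}\sqrt{h\rho_l}\,U^lZ^l+\sqrt{\rho_n}\,g,\qquad Y=Y_0 .$$
The law $p$ of $Y$ is a mixture of at most $e^{nhd}$ Gaussians with covariance $\rho_nI$. Since $\sum_{l=k}^{n-1}h\rho_l+\rho_n=\rho_k$, we have $\mathrm{Cov}(p)\preceq2I$.

Fix a unit vector $\xi_1$ and let $\xi_\rho=F_{1\to\rho}\xi_1$. We call $[\rho_{k+1},\rho_k]$ *window $k$*.

**Step 1: later layers look Gaussian.** The law of $Y_k+W_{\rho_k}$ is at negligible total variation distance from $\mathcal N(0,2\rho_kI)$. To see this, replace $Z^{n-1},\dots,Z^k$ by standard Gaussians, in that order. When layer $l$ is replaced, it is accompanied by independent Gaussian noise of variance
$$\rho_{l+1}+\rho_k\ge\rho_{l+1}+\rho_l=h\rho_l/a.$$
So Lem. C.2(b) applies to each of its blocks.

Fix a window $k$. Couple $Y_{k+1}+W_{\rho_{k+1}}$ maximally with an $\mathcal N(0,2\rho_{k+1}I)$ vector, independently of $Z^{\le k}$ and of the increments of $W$ after $\rho_{k+1}$. Substituting this vector defines a process $(\hat x_\rho)_{\rho\ge\rho_{k+1}}$. It equals $(x_\rho)_{\rho\ge\rho_{k+1}}$ on an event $\Omega_k$ whose complement has negligible probability.

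Given $Z^{<k}$, the process $\hat x$ is, after a shift, a rotation and a rescaling, the localization of $Z^k$ at time
$$s=\frac{h\rho_k}{\rho+\rho_{k+1}}.$$
This time runs from $a$ to $b$ as $\rho$ decreases through the window. Let $\hat H_\rho$ be the Hessian, at $\hat x_\rho$, of the conditional log-density of $\hat x_\rho$ given $Z^{<k}$. By Tweedie's formula,
$$\Big|\frac{d\rho}{ds}\Big|\,U^{-k}\hat H_\rho U^k=\Sigma_s-\frac Is. \tag{13}$$

**Step 2: earlier layers are decoded.** By Step 1 for window $l$ and Lem. C.2(a), $Z^l$ can be recovered from $(Z^{<l},x_{\rho_{l+1}})$ with negligible error. For $\rho\le\rho_k$ and $l<k$, one can simulate $x_{\rho_{l+1}}$ from $x_\rho$ by adding noise. Successive decoding therefore recovers $Z^{<k}$ from $x_\rho$ with negligible error. For $\rho$ in window $k$, the same then holds for $\hat x_\rho$.

**Step 3: comparison of the Hessians.** We claim that
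$$\mathbb E\Big[1_{\Omega_k}\int_{\rho_{k+1}}^{\rho_k}\|H_\rho-\hat H_\rho\|\,d\rho\Big]\quad\text{is negligible.} \tag{14}$$
Let $w=\rho-\rho_{k+1}$. Let $\mu$ be the law of $x_{\rho_{k+1}}$ given $x_\rho$, and let $\hat\mu$ be the law of $\hat x_{\rho_{k+1}}$ given $(\hat x_\rho,Z^{<k})$. By Tweedie's formula,
$$H_\rho-\hat H_\rho=w^{-2}(\mathrm{Cov}\,\mu-\mathrm{Cov}\,\hat\mu).$$

We use two elementary facts. If two joint laws are within $\delta$ in total variation, their conditional laws are within $2\delta$ on average. If a variable can be guessed from an observation with error $\delta$, then additionally conditioning on it changes conditional laws by at most $2\delta$ on average. By Steps 1 and 2, it follows that $\mathbb E[1_{\Omega_k}\mathrm{TV}(\mu,\hat\mu)]\le\delta$ for a negligible $\delta$, uniformly over the window.

Write $\mathrm{Cov}\,\mu=\frac12\iint(y-y')^{\otimes2}d\mu\,d\mu$ and apply Cauchy–Schwarz. For any point $x$,
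$$\|\mathrm{Cov}\,\mu-\mathrm{Cov}\,\hat\mu\|\le C\,\mathrm{TV}(\mu,\hat\mu)^{1/2}\Big(\int|y-x|^4\,d(\mu+\hat\mu)\Big)^{1/2}.$$
On $\Omega_k$, take $x=x_\rho=\hat x_\rho$. Each fourth moment has expectation on $\Omega_k$ at most $\mathbb E|W_w|^4\le3d^2w^2$. Hence
$$\mathbb E\big[1_{\Omega_k}\|H_\rho-\hat H_\rho\|\big]\le Cd\sqrt\delta/w.$$
The same expectation is also at most $Cd/\rho_k$, by the bound $\mathbb EA\preceq I/s$ of App. A applied to each model. The geometric mean of the two bounds is $Cd\,\delta^{1/4}/\sqrt{w\rho_k}$. Integrating over $w$ proves (14).

**Step 4: growth across a window.** Let $\hat\xi$ solve $-d\hat\xi/d\rho=\nabla^2\log p_\rho(\hat x_\rho)\hat\xi$, with $\hat\xi_1=\xi_1$. This process is adapted to the observation of $\hat x$, and it equals $\xi$ on $\Omega_k$. Put
$$\zeta_s=\frac sa\,\frac{U^{-k}\hat\xi_\rho}{|\hat\xi_{\rho_k}|}.$$
By (13), $\zeta'=(\Sigma+E)\zeta$ with $E$ adapted. By (14) and Markov's inequality, $\int\|E\|\,ds<1/d$ outside a negligible event. Discard that event, the complement of $\Omega_k$, and the event of Lem. C.4, for all $n$ windows. Their union is negligible.

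Since $\Sigma\succeq0$, we have $|\zeta_b|\ge e^{-1/d}\sup_s|\zeta_s|$. As $a/b$ is close to one, every window multiplies $|\xi|$ by at least $0.9$. If $\sup|\zeta|\ge4$, it multiplies $|\xi|$ by at least $3$.

Suppose instead that $\sup|\zeta|<4$. By Lem. C.4, $\zeta_a$ is concentrated on some set $S$, so $|P_S\zeta_a|\ge0.99$. Because $\Sigma$ is block diagonal and positive semidefinite,
$$|P_S\zeta_b|\ge0.99-4/d>|\zeta_b|/5 .$$
If $U^{-1}\zeta_b$ were concentrated on a set $S'$, Lem. C.3 would give
$$|P_S\zeta_b|\le\big(\|P_SUP_{S'}\|+\tfrac1{10}\big)|\zeta_b|\le|\zeta_b|/5,$$
a contradiction. So $U^{-1}\zeta_b$ is spread. Up to a scalar, it is the initial vector of window $k+1$. That window therefore multiplies $|\xi|$ by at least $3$.

**Step 5: conclusion.** Every two consecutive windows multiply $|\xi|$ by at least $2.7$, so $|\xi_{\rho_n}|\ge2^{n/2}$. Since $p$ is a convolution with $\mathcal N(0,\rho_nI)$, we have $H_\rho\succeq-I/(\rho+\rho_n)$. Hence $|\xi_0|\ge\frac12|\xi_{\rho_n}|$. By (2),
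$$\|J_1\|\ge2|\xi_0|\ge2^{n/2}$$
outside an event of negligible probability. ∎
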